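# Logarithmic Capacity and the $\mathcal H_2$ Control of Identical Agents over Slow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when identical linear agents can be controlled at a per-agent $\mathcal H_2$ cost that is bounded over all networks with coupling spectrum in a given compact set $E$. Messages may travel more slowly than disturbances. The answer depends on the logarithmic capacity of $E$ and on a gain $\gamma$, computed from one agent and the delay per hop. If $\gamma\operatorname{cap}(E)<1$ and the agent has no hidden modes, then for any fixed latency a single periodic linear controller has bounded cost for all normal coupling matrices with spectrum in $E$. If $\gamma\operatorname{cap}(E)\ge1$ and the latency exceeds a constant determined by the agent, the optimal cost is unbounded on this class, even for nonlinear controllers. When the agents are coupled through an invertible or rank-one matrix, the threshold is also sharp for cubic lattices of every dimension and for Ramanujan graphs of growing girth.

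## I. Introduction

When controllers exchange measurements at least as fast as signals cross the plant, the delay constraints are quadratically invariant [2]. For strongly connected networks of this kind, Lamperski and Doyle [1] reduced the output feedback $\mathcal H_2$ problem to a quadratic program. That theory does not apply to slower networks, and it does not say whether the cost per agent stays bounded as the network grows. This paper gives a sharp condition for bounded cost, at every communication speed, for identical agents on graphs that are arbitrary apart from a spectral constraint.

### A. Contributions

The agents have local dynamics $A_0$ and are coupled through $W\otimes A_1$. A measurement reaches an agent $k$ hops away after $\tau+hk$ steps. Section II-C computes a number $\gamma(h)$ from $A_0$ and $A_1$.

- **A controller for all graphs (Theorem 1).** Suppose that the agent has no hidden modes and $\gamma(h)\operatorname{cap}(E)<1$. For every latency $\tau$, one periodic linear controller has uniformly bounded cost for all normal $W$ with spectrum in $E$. Non-normal $W$ are covered when $E$ is a spectral set. This is the main contribution.
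- **A matching converse (Theorem 2).** Suppose that $\gamma(h)\operatorname{cap}(E)\ge1$ and $\tau\ge\tau_0(A_0,A_1)$. Then the optimal cost is unbounded over normal $W$ with spectrum in $E$, even for nonlinear controllers designed for the particular $W$.
- **Particular networks (Theorem 3 and Corollary 1).** Under the same assumptions on the agent and latency, if $A_1$ is invertible or has rank one, the threshold is already sharp on cubic lattices and on Ramanujan graphs of growing girth.

For example, let $A_1$ be invertible, $h\ge1$ and $\tau\ge\tau_0$, with full local sensing and actuation. On the $D$-dimensional lattice, the critical spectral radius of $A_1$ is $1/D$. It does not depend on how unstable $A_0$ is or on how slow the links are.

The controller lets the plant do the long-range computation. Left alone, the plant shows each agent its own entries of $W\xi,W^2\xi,\dots$ sooner than the network could. The agents combine these entries into polynomials that are small on $E$.

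### B. Related Work

Convex methods for delayed information require communication at least as fast as the plant [1]–[3]. Localized designs [4] and recent size-independent guarantees [5] also rely on fast links. The effect of delay on optimal spatially invariant feedback is studied in [6]. Limits for vehicle strings are known for heterogeneous linear controllers [7] and homogeneous nonlinear controllers [8]. None of these works gives a sharp condition for slow communication on general graphs.

Several ingredients are classical. Replacing $W$ by a scalar parameter is standard for identical agents [9], [10]. Time-varying feedback can remove decentralized fixed modes [11] and improve robustness [12]. Local histories of a linear iteration are used for finite-time consensus [13], and potential theory governs polynomial matrix iterations [14]. The converse uses Shannon's entropy gain of a linear filter, in the spirit of information-theoretic Bode integrals [15].

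### C. Overview

Section II states the problem. Section III reduces stabilization to the choice of a polynomial matrix. Section IV proves the theorems, Section V gives examples, and Section VI lists what remains open. Three auxiliary lemmas are in the appendix.

## II. Problem

This section fixes notation and defines the two quantities in the threshold.

### A. Preliminaries

Let $w=1/z$ be the unit delay, and identify a signal with the series $\sum_t x(t)w^t$. Formal power series and Laurent series are denoted by $\mathbb R[[w]]$ and $\mathbb R((w))$. For a matrix $M$ of series, $\operatorname{val}M$ is the least exponent that occurs, and $M=O(w^a)$ means $\operatorname{val}M\ge a$. Eigenvalues of such matrices are complex Puiseux series.

Throughout, $E\subset\mathbb C$ is nonempty, compact and symmetric about the real axis, and $\|f\|_E=\max_{s\in E}\|f(s)\|$. Let $\operatorname{ch}_k(E)$ be the least value of $\|p\|_E$ over real monic polynomials of degree $k$. The logarithmic capacity is [16, Sec. 5.5]

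$$\operatorname{cap}(E)=\inf_{k\ge1}\operatorname{ch}_k(E)^{1/k}.$$

The capacity of an interval is a quarter of its length, and that of a disc is its radius. Adding finitely many points does not change the capacity.

### B. Formulation

For a real $m\times m$ matrix $W$, consider

$$
\begin{aligned}
x_i(t+1)&=A_0x_i(t)+A_1\sum_jW_{ij}x_j(t)+Bu_i(t)+\delta_i(t),\\
y_i(t)&=Cx_i(t)+\eta_i(t).
\end{aligned}\tag{1}
$$

Here $x_i\in\mathbb R^n$, $x(0)=0$, and all noise samples are independent standard Gaussians.

The graph has an edge $j\to i$ when $W_{ij}\ne0$. Let $\operatorname{dist}(j,i)$ be the length of a shortest directed path. The delay matrix is

$$d_{ij}=\tau+h\operatorname{dist}(j,i),\qquad \tau\ge1,\quad h\ge0,$$

with $d_{ij}=\infty$ if there is no path. A controller is *admissible* if $u_i(t)$ is a measurable function of the samples $y_j(t')$ with $t'\le t-d_{ij}$ and of a shared random seed independent of the noise. Its cost is

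$$J=\limsup_{\Theta\to\infty}\frac1{m\Theta}\sum_{t<\Theta}\mathbb E\big(|x(t)|^2+|u(t)|^2\big).$$

For a stabilizing time-invariant linear controller, $mJ$ is the squared closed-loop $\mathcal H_2$ norm.

Only the upper bounds need the following condition.

**Assumption 1 (no hidden modes).** For all complex $s$ and all $z\ne0$,

$$\operatorname{rank}\begin{bmatrix}zI-A_0-sA_1&B\end{bmatrix}=\operatorname{rank}\begin{bmatrix}zI-A_0-sA_1\\C\end{bmatrix}=n.$$

This holds if $B=C=I$. It also holds for output coupling, $A_1=BFC$, when $(A_0,B,C)$ is minimal.

Call $E$ a *$\kappa$-spectral set* for $W$ if $\|f(W)\|\le\kappa\|f\|_E$ for all real polynomials $f$. This holds with $\kappa=1$ when $W$ is normal with spectrum in $E$. It holds with $\kappa=1+\sqrt2$ when $E$ contains the numerical range of $W$ [17].

### C. Waves

One hop through the plant has transfer matrix

$$G=wQA_1,\qquad Q=(I-wA_0)^{-1}.$$

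Each nonzero eigenvalue of $G$ has the form $g_kw^{\sigma_k}+\text{(higher powers)}$, with $g_k\ne0$ and rational $\sigma_k\ge1$. Call it a *wave* with delay $\sigma_k$ and gain $g_k$. List the waves with multiplicity by increasing delay, breaking ties by decreasing $|g_k|$. Define

$$\gamma(h)=\max_{k:\ \sigma_k\le h}|g_1\cdots g_k|^{1/k},\tag{2}$$

with $\gamma(h)=0$ if no wave has $\sigma_k\le h$.

If $A_1$ is invertible, every $\sigma_k$ equals $1$ and the $g_k$ are the eigenvalues of $A_1$. If $A_1=bc^{\mathsf T}$, there is at most one wave. Its delay and gain are the relative degree and first nonzero Markov parameter of $c^{\mathsf T}(zI-A_0)^{-1}b$.

Waves with the same pair $(\sigma_k,|g_k|)$ form a *type*. Type $b$ has $n_b$ waves, delay $\bar\sigma_b$ and gain modulus $\theta_b$. It is *fast* if $\bar\sigma_b\le h$.

Each type is preserved by complex conjugation and by multiplying a root of $w$ by a root of unity. It therefore defines a factor of the characteristic polynomial of $G$ over $\mathbb R((w))$. These factors are coprime, so the corresponding spectral projections have entries in $\mathbb R((w))$.

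## III. Decentralized Stabilization

This section describes a family of closed-loop maps that admissible controllers can realize. The matrix $W$ is replaced by an indeterminate $s$, so signal values are polynomials in $s$. The plant becomes

$$Px=w(Bu+\delta),\qquad P=I-w(A_0+sA_1).$$

### A. Graph Filters

A *graph filter* is a finite sum

$$(\mathcal Kf)(t)=\sum_{j\ge0}\sum_{k\in\mathbb Z}s^jK_{jk}(t)f(t-k),$$

where the real matrices $K_{jk}(t)$ are periodic in $t$. Its *latency* is the least value of $k-hj$ over the nonzero terms. The latency of a product is at least the sum of the latencies. Since $(W^j)_{il}\ne0$ implies $\operatorname{dist}(l,i)\le j$, a filter of latency at least $\tau$ is admissible on every graph.

For a square polynomial matrix $\mathcal P(w,s)$, consider

$$\mathcal P\bar x=v+e,\qquad q=\mathcal K_1\bar x+\mathcal K_2q,\tag{3}$$

where $v$ is a subvector of $q$. The feedback has latency $\lambda\ge1$ if both filters have latency at least $\lambda$. It is *stabilizing* if, for each finitely supported $e$, every solution that vanishes in the remote past decays exponentially in $\|\cdot\|_E$. Call $\mathcal P$ *delay tolerant* if it has a stabilizing feedback of latency $\lambda$ for every $\lambda$.

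**Lemma 1.** *Let Assumption 1 hold and let $P$ be delay tolerant. For every $\tau$ there are a constant $J_0$ and a periodic linear controller, built from graph filters, with the following properties. It is admissible for every $W$, and $J\le\kappa^2J_0$ whenever $E$ is a $\kappa$-spectral set for $W$.*

*Proof.* Apply the Nullstellensatz to the maximal minors in Assumption 1. This gives matrices over $\mathbb R[s,w,w^{-1}]$ with

$$PX_1+wBX_2=I,\qquad Y_1P+Y_2C=I.$$

Set $u=X_2v$ and $\bar x=wY_1Bu+Y_2y+X_1v$. Then

$$\bar x=x+X_1v+Y_2\eta-wY_1\delta,\qquad P\bar x=v+w\delta+P(Y_2\eta-wY_1\delta).$$

Close the loop with a stabilizing feedback (3). The matrices $X_i,Y_i$ have fixed finite latencies. For large $\lambda$, the recursion for $q$ is therefore strictly causal, and expanding it expresses $u$ through terms in $y$ of latency at least $\tau$.

A noise impulse produces a finitely supported $e$. Up to a shift by the period, there are finitely many such impulses. Hence there are $c$ and $\rho<1$ such that every entry $f(s)$ of the response of $(x,u)$ at lag $t$ satisfies $\|f\|_E\le c\rho^t$. On the network this entry becomes $f(W)$, and $\|f(W)\|_F^2\le m\kappa^2c^2\rho^{2t}$. Summing over $t$ proves the bound. ∎

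### B. Removing the Slow Waves

A *block of type $b$* is an $n_b\times n_b$ real polynomial matrix $G_b=O(w)$ whose eigenvalues all have valuation $\bar\sigma_b$ and leading coefficient of modulus $\theta_b$.

**Lemma 2.** *Suppose that $I-s\operatorname{diag}(G_b)$ is delay tolerant for every choice of one block of each fast type. Then $P$ is delay tolerant.*

*Proof.* The following cancellation is used twice. Let $\mathcal P=\mathcal P_0-\mathcal P_1$ with $\mathcal P_0=I+O(w)$, and let $H$ be polynomial. Apply

$$v=-(I-\mathcal P_0H)(\mathcal P_0\bar x-v)+\mathcal P_0v'.\tag{4}$$

Since $\mathcal P_0\bar x-v=\mathcal P_1\bar x+e$, the system becomes $(I-H\mathcal P_1)\bar x=v'+He$. Moreover, $v$ is a finite filter of $\bar x$, $v'$ and $e$, so it decays when they do.

Fix $\lambda$. First use (4) with $\mathcal P_0=I-wA_0$ and $H=\sum_{k<k_0}(wA_0)^k$, where $k_0\ge\lambda+h$. The new system matrix is $I-sG'$, where $G'=wHA_1=G+O(w^{k_0})$.

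By Section II-C, there is an $S$ over $\mathbb R((w))$ such that $S^{-1}GS$ is block diagonal. It has one diagonal block for each fast type, and a remaining block whose eigenvalues have valuation greater than $h$. In each invariant subspace, choose the columns of $S$ to be a basis of the vectors with entries in $\mathbb R[[w]]$. Then all blocks are $O(w)$. Scale one column by a unit of $\mathbb R[[w]]$ so that $\det S$ is a power of $w$.

Now $S$ is a product of elementary shears and a diagonal matrix of monomials. Truncating the shears at high order gives $\hat S$ such that both $\hat S$ and $\hat S^{-1}$ are Laurent polynomials. Truncate the blocks as well, obtaining $\hat G=\operatorname{diag}(G_0,(G_b)_b)$. At sufficiently high order,

$$\Delta=G'-\hat S\hat G\hat S^{-1}=O(w^{\lambda+h}).$$

By continuity of roots, each $G_b$ is then a block of type $b$, and the eigenvalues of $G_0$ still have valuation greater than $h$.

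Set $v'=-s\Delta\bar x+\hat S\hat v$. In the coordinates $\hat S^{-1}\bar x$, the system matrix is $I-s\hat G$. This change of coordinates costs only a finite latency, and the fast blocks are delay tolerant by hypothesis.

For the remaining block, use (4) with $\mathcal P_0=I-sG_0$, $\mathcal P_1=0$, $v'=0$ and $H=\sum_{k<k_1}(sG_0)^k$. Its response is then finitely supported. By Lemma A.1, the latency of $I-\mathcal P_0H=(sG_0)^{k_1}$ tends to infinity with $k_1$. ∎

### C. Period Maps

Fix the fast blocks and a latency $\lambda$. Choose an integer $K\ge\lambda+h$. Let $T$ be a large period such that every $N_b=T/\bar\sigma_b$ is an integer.

Consider one block, and put $\mathcal M=\mathbb R[[w]]^{n_b}$. The quotient $\mathcal M/G_b\mathcal M$ has dimension

$$\nu_b=\operatorname{val}\det G_b=n_b\bar\sigma_b.$$

Let $V$ be a polynomial matrix whose $\nu_b$ columns represent a basis of this quotient. Since $G_b$ is injective and $O(w)$, each $f\in\mathcal M$ has a unique expansion

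$$f=\sum_{k\ge0}G_b^kVf^{[k]},\qquad f^{[k]}\in\mathbb R^{\nu_b}.$$

Call the $f^{[k]}$ *digits*, and extend the definition linearly in $s$. By Lemma A.1 applied to $G_b^{-1}$, there is a constant $c_1$ such that $w^T\mathcal M\subset G_b^{k+1}\mathcal M$ for $k\le N_b-c_1$. These digits therefore depend only on $f$ modulo $w^T$.

Let $\bar x_r$ and $v_r$ be the polynomials of degree less than $T$ that list the samples in period $r$. If $e$ vanishes in that period, then

$$(I-sG_b)\bar x_r\equiv a_r+v_r\pmod{w^T},$$

where the carry $a_r$ is the quotient of $sG_b\bar x_{r-1}$ by $w^T$. It equals $s$ times a fixed linear function of the last $\deg G_b$ samples of period $r-1$. Apply

$$v_r\equiv-\sum_{k\ge K}G_b^kVa_r^{[k]}+G_b^KVf_r\pmod{w^T},\tag{5}$$

where $f_r$ is a real linear function of the samples of all fast blocks in period $r-1$. The input (5) is $O(w^K)$, uses only the previous period, and multiplies its data by $s$ at most once. Its latency is thus at least $K-h\ge\lambda$.

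**Lemma 3.** *There are a constant $c_2$, independent of $T$, and real $\nu_b\times\nu_b$ polynomial matrices $Z_b(s)$ with the following properties.*

1. *The degree of $Z_b$ is at most $N_b+c_2$. Its coefficients of degree at least $N_b-c_2$ have norm at most $\theta_b^{N_b}e^{o(T)}$.*
2. *Let $\Phi(s)$ be a real polynomial matrix such that block column $b$ of $\Phi-\operatorname{diag}(Z_b)$ has degree at most $N_b-c_2$, for each $b$. If $\|\Phi^r\|_E$ decays exponentially, then $f_r$ can be chosen so that (5) is stabilizing.*

*Proof.* Once $e$ has ended, (5) gives

$$a_r+v_r\equiv\sum_{k<K}G_b^kVa_r^{[k]}+G_b^KVf_r.$$

Multiply by $\sum_js^jG_b^j$. Modulo $w^T$, the signal $\bar x_r$ equals a series whose $k$th digit, for every $k\ge K$, is

$$s^{k-K}\xi_r,\qquad \xi_r=\sum_{j<K}s^{K-j}a_r^{[j]}+f_r.\tag{6}$$

The polynomials $G_b^kV$ with $k<K$ have bounded degree. For large $T$, the last $\deg G_b$ samples of period $r$ are therefore

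$$\sum_{k\ge K}s^{k-K}F_k\,\xi_r,$$

where $F_k$ stacks the corresponding coefficients of $G_b^kV$. These samples determine $a_{r+1}$, so

$$\xi_{r+1}=Z_b(s)\xi_r+f_{r+1}.$$

Here $Z_b$ is $\sum_{k\ge K}s^{k-K}F_k$ multiplied on the left by a polynomial matrix independent of $T$.

By Lemma A.1, $F_k=0$ when $k-N_b$ exceeds a constant, and $\|F_k\|\le\theta_b^{N_b}e^{o(T)}$ when $|k-N_b|$ is bounded. This proves the first claim for any sufficiently large integer $c_2\ge c_1+K$.

By (6), the vectors $s^j\xi_r$ with $0\le j\le N_b-c_2$ are real linear functions of the samples in $\bar x_r$. Thus $f_{r+1}$ can be chosen so that the stacked vectors satisfy $\xi_{r+1}=\Phi(s)\xi_r$. All samples in period $r+1$ are fixed polynomial matrices in $s$ applied to $\xi_r$, so they decay. ∎

## IV. Results

This section chooses $\Phi$ and then shows that the resulting threshold cannot be improved.

### A. A Controller for All Graphs

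**Theorem 1.** *Let Assumption 1 hold and suppose that $\gamma(h)\operatorname{cap}(E)<1$. For every $\tau\ge1$, there are a periodic linear controller and a constant $J_0$, depending only on $(A_0,A_1,B,C,E,h,\tau)$, with the following property. For every $m$ and every $W$ having $E$ as a $\kappa$-spectral set, the controller is admissible and*

$$J\le\kappa^2J_0.$$

*The matrix $W$ enters the controller only through weighted sums over neighbors.*

*Proof.* By Lemmas 1–3, it suffices to construct $\Phi$. If there are no fast types, nothing is needed. Otherwise choose $\chi>\operatorname{cap}(E)$ with $\gamma(h)\chi<1$, and a real monic $p_0$ of positive degree with $\|p_0\|_E\le\chi^{\deg p_0}$. Fix a real $s_0\notin E$ and write $\tilde s=s-s_0$.

*Step 1: balancing growth rates.* Order the coordinates of $\xi$ by type. Give each coordinate $i$ of type $b$ the rate

$$\alpha_i=\frac{\log(\theta_b\chi)}{\bar\sigma_b}.$$

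At the end of a type whose last wave is $k$, the partial sum of the rates is $\log(|g_1\cdots g_k|\chi^k)<0$. Partial sums are affine within a type, so all nonempty partial sums are negative.

A *transfer* $(i,j,\Delta)$ adds $\Delta>0$ to $\alpha_i$ and subtracts it from $\alpha_j$, where $i$ has strictly smaller delay than $j$. Finitely many transfers make every rate at most $-\varepsilon$, for some $\varepsilon>0$.

To see this, add a small $\varepsilon$ to all rates, keeping the partial sums negative. Process the coordinates in order, making each rate nonpositive. Suppose that the current rate $\alpha_j$ is positive. Earlier coordinates with the same delay started at least as high and have been reduced to zero. The sum over all earlier coordinates is unchanged and is less than $-\alpha_j$. The strictly faster coordinates can therefore absorb $\alpha_j$ without becoming positive.

*Step 2: realizing the transfers.* For the $l$th transfer $(i,j,\Delta)$, let $\alpha$ denote the rates just before it. Define

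$$\beta_l=e^{T(\alpha_i-\alpha_j+\Delta)},\qquad k_l=2c_2+2(k_1+\dots+k_{l-1}),$$

$$U_l=I+\beta_l\tilde s^{-k_l}e_ie_j^{\mathsf T},\qquad L_l=I-\beta_l^{-1}\tilde s^{k_l}e_je_i^{\mathsf T}.$$

On coordinates $(i,j)$,

$$L_lU_l=\begin{bmatrix}1&\beta_l\tilde s^{-k_l}\\-\beta_l^{-1}\tilde s^{k_l}&0\end{bmatrix}.\tag{7}$$

Suppose that each coordinate $a$ of a vector is bounded by $e^{T\alpha_a}$. After multiplication by (7), the same bounds hold with the updated rates, up to a constant independent of $T$ and of $s\in E$.

Write $L^{(l)}=L_l\cdots L_1$. The product of all the matrices (7), with later transfers on the left, factors as $LU$. Here $L$ is the product of the $L_l$, and $U$ is the product of the conjugates $(L^{(l-1)})^{-1}U_lL^{(l-1)}$, in the same order.

By the choice of $k_l$, the powers of $\tilde s$ in $U-I$ lie between $-c_3$ and $-2c_2$, for some $c_3$ independent of $T$. The polynomial matrix $L$ has determinant one and bounded degree. An entry of $L-I$ is nonzero only if its row has strictly larger delay than its column.

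*Step 3: small polynomials.* Let $p_b$ be a power of $p_0$ times a power of $\tilde s$, with total degree $N_b-c_2$. Take the exponent of $\tilde s$ between $c_3$ and $c_3+\deg p_0$. Then $\|p_b\|_E=O(\chi^{N_b})$.

Divide $Z_b$ by $p_b$, and let $\Lambda_b$ be $p_b$ times the quotient. The roots of $p_b$ are bounded, so any fixed number of its top coefficients grow at most polynomially in $T$. The quotient has degree at most $2c_2$, and it involves only the coefficients of $Z_b$ bounded in Lemma 3. Hence

$$\|\Lambda_b\|_E\le(\theta_b\chi)^{N_b}e^{o(T)},\qquad \deg(\Lambda_b-Z_b)<N_b-c_2.$$

Put $\Lambda=\operatorname{diag}(\Lambda_b)$. Steps 1 and 2 give $\|LU\Lambda\|_E\le e^{-\varepsilon T+o(T)}$.

*Step 4: the period map.* Set $\Phi=U\Lambda L$. This is polynomial because $\tilde s^{c_3}$ divides $\Lambda$. Write

$$\Phi-\operatorname{diag}(Z_b)=(U-I)\Lambda L+\Lambda(L-I)+\operatorname{diag}(\Lambda_b-Z_b).$$

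The last term meets the degree condition of Lemma 3. So does the middle term for large $T$, because $N_b-N_{b'}$ grows linearly when $\bar\sigma_b<\bar\sigma_{b'}$. Block column $b$ of $\Lambda L$ then has degree at most $N_b+c_2$, so the first term meets the condition as well.

Finally, $\Phi^r=L^{-1}(LU\Lambda)^rL$ decays exponentially on $E$ once $T$ is fixed large enough. ∎

### B. The Converse

**Theorem 2.** *There is a $\tau_0$, depending only on $(A_0,A_1)$, for which the following holds. Suppose that $\tau\ge\tau_0$ and $\rho=\gamma(h)\operatorname{cap}(E)\ge1$. For every $\ell\ge2$ there is a real normal $W$, of size at most $2\ell+2$ and with spectrum in $E$, on which every admissible controller has*

$$J\ge c\max\{\rho^{2\ell}/\ell,\ \ell/\log\ell\}.$$

*The constant $c>0$ does not depend on $\ell$.*

*Proof.* Running geometric means are monotone along a run of equal terms. The maximum in (2) is therefore attained at some $k$ that ends a type. Put $\sigma=\sigma_k\le h$.

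Take $W$ from Lemma A.2, and let $W_-$ be its subdiagonal part. For $0\le\epsilon\le1$, define

$$\hat W=W+\epsilon W_-,\qquad \hat P=I-w(I\otimes A_0+\hat W\otimes A_1).$$

The state of the actual network satisfies

$$\hat Px=w\big((I\otimes B)u+\delta-\epsilon(W_-\otimes A_1)x\big).\tag{8}$$

The proof replaces $k$ of these equations by $k$ outputs at the node $*=\ell+1$, and computes entropy in two ways.

*Step 1: the scalar resolvent.* Let $R(\zeta)=(I-\zeta\hat W)^{-1}$ and $\phi_i=\min(i-1,\ell)$. Since $\hat W$ is Hessenberg,

$$R_{ij}=O\big(\zeta^{\max(\phi_i-\phi_j,0)}\big),\qquad R_{*1}=(1+\epsilon)^\ell\operatorname{ch}_\ell(E)\,\zeta^\ell+\cdots.$$

Thus $R'_{ij}=R_{ij}-R_{i1}R_{*j}/R_{*1}$ is $O(\zeta^{\phi_i-\phi_j})$.

If $\phi_i>\phi_j$, then in fact $R'_{ij}=0$. Indeed, rows $j+1,\dots,m$ of $I-\zeta\hat W$ give $m-j$ independent homogeneous equations in coordinates $j,\dots,m$. Columns $1$ and $j$ of $R$ both satisfy them, so these columns are proportional on those coordinates.

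*Step 2: exchanging equations for outputs.* Let $\Pi$ be the spectral projection of $G$ onto its first $k$ waves. Let the rows of $O_0$ be an $\mathbb R[[w]]$-basis of the power series vectors in the row space of $\Pi$. Then $O_0(0)$ has full row rank, and its rows may be taken orthonormal. Also $O_0G=G_fO_0$, where $G_f=O(w)$ has the first $k$ waves as eigenvalues.

Define $M=e_1\otimes O_0(0)^{\mathsf T}$ and $\mathcal O=e_*^{\mathsf T}\otimes O_0$. Let $M_\perp$ be block diagonal over the nodes, with $[M_\perp\ M]$ orthogonal. Set

$$\mathcal T=\begin{bmatrix}M_\perp^{\mathsf T}\hat P\\ \mathcal O\end{bmatrix}.$$

Assign each of the first rows to its own node, and the last $k$ rows to node $*$.

Since $(\hat P^{-1})_{ij}=R_{ij}(G)Q$,

$$\Omega:=\mathcal O\hat P^{-1}M=R_{*1}(G_f)\Gamma,\qquad \Gamma=O_0QO_0(0)^{\mathsf T}=I+O(w).$$

Multiplying $\mathcal T$ by $\hat P^{-1}[M_\perp\ M]$ shows that $\det\mathcal T=\pm\det\hat P\det\Omega$. The lowest coefficient $a$ of $\det\mathcal T$ therefore satisfies

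$$|a|=\big((1+\epsilon)^\ell\operatorname{ch}_\ell(E)\big)^k|g_1\cdots g_k|^\ell\ \ge\ \big((1+\epsilon)\rho\big)^{k\ell}.\tag{9}$$

Direct multiplication gives

$$\mathcal T^{-1}=\begin{bmatrix}\Xi M_\perp&\hat P^{-1}M\Omega^{-1}\end{bmatrix},\qquad \Xi=\hat P^{-1}-\hat P^{-1}M\Omega^{-1}\mathcal O\hat P^{-1}.$$

It will be shown that the blocks of this inverse, indexed by nodes, satisfy

$$\operatorname{val}(\mathcal T^{-1})_{ij}\ge\sigma(\phi_i-\phi_j)-c_4,\tag{10}$$

where $c_4$ depends only on the agent. By Lemma A.1, for $r\ge0$,

$$\operatorname{val}G^r(I-\Pi)\ge\sigma r-c,\qquad \operatorname{val}G_f^{-r}\ge-\sigma r-c.\tag{11}$$

The matrix obtained by stacking $O_0$ and $I-\Pi$ has a fixed left inverse. It suffices to check (10) after multiplying by each of them.

For $O_0$, one has

$$O_0\Xi_{ij}=R'_{ij}(G_f)O_0Q,\qquad O_0(\hat P^{-1}M\Omega^{-1})_i=(R_{i1}/R_{*1})(G_f).$$

Step 1 and (11) give the required bounds.

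For $I-\Pi$, Step 1 and (11) give the following lower bounds, up to a constant.

| Matrix | Valuation at least |
|---|---|
| $(I-\Pi)(\hat P^{-1})_{ij}$ | $\sigma(\phi_i-\phi_j)$ |
| $(I-\Pi)(\hat P^{-1}M)_i$ | $\sigma\phi_i$ |
| $\Omega^{-1}$ | $-\sigma\ell$ |
| $(\Omega^{-1}\mathcal O\hat P^{-1})_j=\Gamma^{-1}(R_{*j}/R_{*1})(G_f)O_0Q$ | $-\sigma\phi_j$ |

Multiplying these estimates proves (10).

Now replace $O_0$ in $\mathcal O$ by its truncation at a fixed order greater than $c_4$. This multiplies $\mathcal T$ on the left by $I+F$, where $\operatorname{val}F_{ij}>\sigma(\phi_i-\phi_j)$. Conjugation by $\operatorname{diag}(w^{-\sigma\phi_i})$ gives $F$ positive valuation. Thus (9) is preserved, and a Neumann series preserves (10). From here on, $\mathcal T$ is polynomial, and the coefficients of $\mathcal O$ are bounded independently of $\ell$.

*Step 3: the inputs are functions of the past.* Define

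$$\psi=\operatorname{diag}\big(w^{\lceil\sigma(\ell-\phi_i)\rceil}\big)\mathcal Tx.$$

By (10), $x_j(t')$ is a linear function of $\psi$ up to time $t'+\sigma(\ell-\phi_j)+c_4+1$.

Condition on the measurement noise and the seed. By (8), the equation rows of node $i$ in $\psi(t)$ contain $u_i(t-1-\lceil\sigma(\ell-\phi_i)\rceil)$. Since $h\operatorname{dist}(j,i)\ge\sigma(\phi_i-\phi_j)$, this input depends on $x_j(t')$ only for

$$t'\le t-1-\tau-\sigma(\ell-\phi_j).$$

It is therefore a function of $\psi$ up to time $t-\tau+c_4$. Choose $\tau_0>c_4$ for each of the finitely many possible $k$. Then the input is a function of the strict past of $\psi$.

*Step 4: entropy.* Suppose that $J<\infty$, and put $X=mJ$. After subtracting the inputs, each of the first $nm-k$ coordinates of $\psi(t)$ is a unit noise plus an independent term proportional to $\epsilon$. The last $k$ coordinates are $\mathcal Ox$.

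Apply the Gaussian maximum entropy bound, the inequality $\log(1+y)\le y$, and Jensen's inequality. The average conditional entropy of $\psi(t)$ given its past is asymptotically at most

$$\frac{nm}2\log(2\pi e)+c_5\epsilon^2X+\frac k2\log(c_5X),$$

where $c_5$ is independent of $\ell$. By Lemma A.3, it is at least $\frac{nm}2\log(2\pi e)+\log|a|$. With (9), this yields

$$k\ell\big(\log\rho+\log(1+\epsilon)\big)\le c_5\epsilon^2X+\frac k2\log(c_5X).\tag{12}$$

Taking $\epsilon=0$ gives $X\ge\rho^{2\ell}/c_5$.

Next, the process noise alone gives $X\ge m>\ell$. Taking $\epsilon$ to be a small constant times $\ell/X$ in (12) gives $\ell^2/X\le c\log(c_5X)$. Hence $X\ge c'\ell^2/\log\ell$. Dividing both bounds by $m\le2\ell+2$ completes the proof. ∎

Under Assumption 1 and for $\tau\ge\tau_0$, the optimal cost is therefore bounded over normal $W$ with spectrum in $E$ exactly when

$$h<h^*:=\min\{\sigma_k:\ |g_1\cdots g_k|\operatorname{cap}(E)^k\ge1\},$$

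with $h^*=\infty$ if the set is empty.

### C. Lattices and Expanders

The next bound uses only the first wave, but it holds on every graph.

**Theorem 3.** *Suppose that $\sigma_1\le h$. There are $c>0$ and $\tau_0$, depending only on $(A_0,A_1)$, such that for $\tau\ge\tau_0$, every $W$ and every admissible controller satisfy*

$$J\ge\frac cm\sum_{\ell\ge0}|g_1|^{2\ell}\sum_{\operatorname{dist}(j,i)=\ell}\big((W^\ell)_{ij}\big)^2.$$

*Proof.* Let $F_{ij}=\sum_k(W^k)_{ij}G^kQ$, so that $x_i=w\sum_jF_{ij}(Bu_j+\delta_j)$. By Lemma A.1, $\operatorname{val}F_{ij}\ge\sigma_1\operatorname{dist}(j,i)-c_6$, with $c_6\ge0$. Take $\tau_0\ge2c_6$.

The state $x_i(t)$ depends on $\delta_j(t')$ only for $t'\le t-1-\sigma_1\operatorname{dist}(j,i)+c_6$. This follows by induction on $t$. If it holds at earlier times, then $h\ge\sigma_1$ and the triangle inequality show that the inputs' contribution to $x_i(t)$ depends on $\delta_j(t')$ only for

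$$t'\le t-2-\tau-\sigma_1\operatorname{dist}(j,i)+2c_6.$$

This closes the induction.

It also shows that the samples $\delta_j(t-1-r)$ with $r\le\sigma_1\operatorname{dist}(j,i)$ do not enter the inputs' contribution. They enter $x_i(t)$ linearly, through the coefficients $F_{ij}[r]$ of $w^r$. Thus, for large $t$,

$$\mathbb E|x_i(t)|^2\ge\sum_j\ \sum_{r\le\sigma_1\operatorname{dist}(j,i)}\|F_{ij}[r]\|_F^2.$$

Let $v=v_0+\text{(higher powers)}$, with $v_0\ne0$, be a left eigenvector of $G$ for the first wave. If $\operatorname{dist}(j,i)=\ell$, the coefficient of $w^{\sigma_1\ell}$ in $vF_{ij}$ is $(W^\ell)_{ij}g_1^\ell v_0$. This coefficient involves only the $F_{ij}[r]$ with $\sigma_1\ell-c_6\le r\le\sigma_1\ell$, and a fixed finite set of coefficients of $v$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Corollary 1.** *Let Assumption 1 hold, with $\sigma_1\le h$ and $\gamma(h)=|g_1|$. The last condition is automatic if $A_1$ is invertible or has rank one. Let $W$ range over the adjacency matrices of one of the following families:*

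1. *the cubes in $\mathbb Z^D$, with $\chi=D$;*
2. *connected $(q+1)$-regular Ramanujan graphs with girth tending to infinity, with $\chi=\sqrt q$.*

*If $|g_1|\chi<1$, the optimal cost is bounded over the family for every fixed $\tau$. If $|g_1|\chi>1$ and $\tau\ge\tau_0$, it is unbounded.*

*Proof.* The spectra lie in $[-2D,2D]$ and in $[-2\sqrt q,2\sqrt q]\cup\{\pm(q+1)\}$, respectively. Each set has capacity $\chi$, so Theorem 1 gives boundedness.

In the cube of side $2\ell$, consider the fraction $2^{-D}$ of nodes with all coordinates at most $\ell$. From each such node, the $D^\ell$ increasing paths of length $\ell$ are geodesics with at most $(\ell+1)^D$ endpoints. Theorem 3 and Cauchy–Schwarz give

$$J\ge c\,(D|g_1|)^{2\ell}/(2\ell+2)^D.$$

In a $(q+1)$-regular graph of girth greater than $2\ell$, each node has at least $q^\ell$ nodes at distance $\ell$. Hence $J\ge c\,(q|g_1|^2)^\ell$. ∎

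Families of the second kind are constructed in [18].

## V. Examples

The following examples have $B=C=I$.

### A. Scalar Agents

Let $A_0=3$, $A_1=1/8$ and $\tau=1$. Let $W$ be the adjacency matrix of any undirected graph of degree at most four. The spectrum of $A=3I+W/8$ lies in $[2.5,3.5]$, so every mode is unstable. Each agent applies

$$u_i(4r+3)=\tfrac1{16}\big(-867\,y_i(4r+2)+3438\,y_i(4r+1)-3807\,y_i(4r)\big),$$

and zero input at other times. Without noise, $x(4r+4)=p(A)x(4r)$, where

$$p(z)=\big((z-3)^3-\tfrac3{16}(z-3)\big)(z+9).$$

The first factor is the Chebyshev polynomial of the interval and is bounded there by $1/32$. Thus $\|p(A)\|\le25/64$ on every such graph, with no communication.

### B. Longer Chains

The three-player chain of [1] has $A_0=1.5$, $A_1=1$ and $\tau=h=1$. For chains of all lengths, $E=[-2,2]$, so $\gamma\operatorname{cap}(E)=1$. This example lies exactly on the threshold.

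In the proof of Theorem 3 one may take $c_6=0$ and $c=1$, which gives $J\ge m$ for the $m$-player chain. The cost per player diverges although the delay pattern is quadratically invariant. If the coupling is lowered to any $|A_1|<1$, the cost is bounded in $m$ for every fixed $\tau$ and $h$.

### C. Two Speeds

For nonzero $\alpha$ and $\beta$, let

$$A_0=\begin{bmatrix}0&0&0\\0&0&1\\0&0&0\end{bmatrix},\qquad A_1=\begin{bmatrix}\alpha&0&0\\0&0&0\\0&\beta&0\end{bmatrix}.$$

The waves are $\alpha w$ and $\beta w^2$. Take $h\ge2$, $\tau\ge\tau_0$ and $\operatorname{cap}(E)=1$. The worst-case cost is bounded exactly when $|\alpha|<1$ and $|\alpha\beta|<1$.

Without the first state, the condition would be $|\beta|<1$. Although that state is physically decoupled from the others, the transfers (7) use its damping to offset their growth.

## VI. Conclusion

For identical agents without hidden modes, and latencies above a fixed constant, $\gamma(h)\operatorname{cap}(E)<1$ is necessary and sufficient for a bounded cost over all normal networks with spectrum in $E$. For this question, nonlinearity and global knowledge of the graph give no advantage over one periodic linear controller.

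The results concern boundedness and do not compute the optimal cost. The period and the constant $J_0$ can be very large. For latencies below $\tau_0$, only sufficiency is proved. For a prescribed family of graphs, sharpness is established in the cases of Corollary 1, which leaves equality undecided. The exact threshold remains open for other families, for lattices on which a slower wave sets $\gamma(h)$, and for agents that are heterogeneous or have hidden modes.

## Appendix

**Lemma A.1.** *Let $M$ be a square matrix over $\mathbb R((w))$ whose eigenvalues have valuation at least $\sigma\in\mathbb Q$. Then $\operatorname{val}M^k\ge\sigma k-c$ for some $c$ and all $k\ge0$. Suppose also that the eigenvalues of valuation $\sigma$ have leading coefficients of modulus at most $\theta>0$. Then, for each fixed $c'$, the coefficients of $w^r$ in $M^k$ with $r\le\sigma k+c'$ have norm at most $\theta^ke^{o(k)}$.*

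*Proof.* The characteristic polynomial of $\hat M=w^{-\sigma}M$ has coefficients that are power series in a root of $w$. Let $F$ be its companion matrix. The Cayley–Hamilton theorem gives $\hat M^k=\sum_i(F^k)_{i1}\hat M^{i-1}$, which proves the first claim.

The spectral radius of $F(0)$ is at most $\theta$. A coefficient of fixed order in $F^k$ is a sum of polynomially many products, each with a bounded number of factors other than $F(0)$. It is therefore $O((\theta+\varepsilon)^k)$ for every $\varepsilon>0$. ∎

**Lemma A.2.** *Let $\operatorname{cap}(E)>0$ and $\ell\ge1$. There is a real normal matrix $W$, of size $\ell+1\le m\le2\ell+2$ and with spectrum in $E$, such that*

$$W_{ij}=0\ \text{ for }i>j+1,\qquad W_{j+1,j}>0,\qquad \prod_{j=1}^{\ell}W_{j+1,j}=\operatorname{ch}_\ell(E).$$

*Proof.* Let $p$ attain $\operatorname{ch}_\ell(E)>0$. By convex optimality, zero lies in the convex hull of the vectors $(\operatorname{Re}\overline{p(s)}s^j)_{0\le j<\ell}$, taken over the points of $E$ where $|p|$ is maximal. Carathéodory's theorem selects at most $\ell+1$ such points.

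Symmetrizing their weights under conjugation gives a probability measure $\mu$ with $m\le2\ell+2$ atoms. In $L^2(\mu)$, the polynomial $p$ has norm $\operatorname{ch}_\ell(E)$ and is orthogonal to all polynomials of lower degree. No monic polynomial of degree $\ell$ can then vanish on the atoms, so $m\ge\ell+1$.

Let $W$ represent multiplication by $s$ in the orthonormal polynomial basis of $L^2(\mu)$. It is normal and Hessenberg with positive subdiagonal, and it is real because $\mu$ is symmetric. Its spectrum is the support of $\mu$. The product of its first $\ell$ subdiagonal entries is the norm of the monic orthogonal polynomial of degree $\ell$, which is $p$. ∎

**Lemma A.3.** *Let $x(t)\in\mathbb R^N$ have finite second moments and vanish for $t\le0$. Suppose that, given its past and a random element $\omega$, each $x(t)$ with $t\ge1$ is Gaussian with identity covariance. Let $\psi=\mathcal Tx$, where $\mathcal T$ is a polynomial matrix whose determinant has lowest coefficient $a\ne0$. Then, for some $t_0$, the conditional differential entropies satisfy*

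$$\sum_{t_0<t\le\Theta}\mathsf H\big(\psi(t)\mid\psi(<t),\omega\big)\ge\Theta\Big(\frac N2\log(2\pi e)+\log|a|\Big)-O(1).$$

*Proof.* Take a Smith form $\mathcal T=V_1\operatorname{diag}(w^{k_i})V_2$ over $\mathbb R[[w]]$. Then $|\det V_1(0)\det V_2(0)|=|a|$. Put $x'=V_2x$ and $\psi'=V_1^{-1}\psi$, so that $\psi'_i(t)=x'_i(t-k_i)$. Let $t_0>\max_ik_i$.

The processes $\psi$ and $\psi'$ have the same pasts, and their conditional entropies differ by $\log|\det V_1(0)|$. By the chain rule, the sum for $\psi'$ is $S(\Theta)-S(t_0)$, where

$$S(\Theta)=\mathsf H\big(\{x'_i(t):1\le t\le\Theta-k_i\}\mid\omega\big).$$

Finite second moments give $S(t_0)<\infty$.

Expand $S(\Theta)$ in order of time, and condition each term further on the whole past of $x$. Under this conditioning, $x'(t)$ is Gaussian with covariance $V_2(0)V_2(0)^{\mathsf T}$. Each complete time slice contributes at least $\frac N2\log(2\pi e)+\log|\det V_2(0)|$. There are boundedly many incomplete slices, and each contributes at least a fixed constant. ∎
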